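# Adjacent Inputs With Different Labels: The Generalization Threshold by Double Counting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The difficulty of a classification problem depends on how often adjacent inputs carry different labels. Grillo *et al.* measured this property on a grid by the Neighbour Input Variation (NIV) and obtained a threshold theorem. Above the threshold, every algorithm has worst-case error at least one half. Below it, a suitable algorithm has error bounded linearly in NIV. Their upper bound rests on an unproved assertion about the edge connectivity of grids. In this paper, we replace that argument by a single double count, which needs no auxiliary result. This gives a self-contained proof of the full theorem. When the sample spacing is odd, shifting the sample in the same proof halves the bound, and we show that the resulting constant is optimal.

**INDEX TERMS** Classification, data complexity, double counting, label selection, supervised learning.

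## I. INTRODUCTION

A supervised classifier sees the labels of a few inputs and must predict the labels of the others. It can succeed only if the labeling has some regularity. Data complexity measures quantify this regularity through the overlap, separability or geometry of the classes [1], [2].

When the inputs are the vertices of a graph, a natural measure is the number of edges joining different labels. Blum and Chawla [3] predict by minimizing this number. Guillory and Bilmes [4], [5] bound the error of such predictions in terms of the chosen sample. Algorithms for choosing the sample are known for trees [6] and, with an approximation guarantee, for general graphs [7].

Grillo *et al.* [8] consider a grid of side $n$ and dimension $k$. They call the number of such edges, divided by $n^k$, the *Neighbour Input Variation* (NIV). Their main result is a threshold theorem in two parts [8, Theorems 2 and 3], for samples of size $m$ and functions of NIV at most $V$. If $V\ge 2km/n^k$, every algorithm has error at least $1/2$. If $V<2km/n^k$ and $n$ is a multiple of $\sqrt[k]{m}$, an algorithm that chooses its sample has error at most $Vn^k/(km)$. We know of no later proof of this theorem.

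In this paper, we simplify the proof of the second part. The argument in [8] divides the grid into blocks and needs the fact that every block is $k$-edge-connected. We instead join each input to the sample by $k$ walks and count the walks through an edge. The walks may overlap or even coincide, so no connectivity or disjointness has to be established. The first part already has an immediate proof, whose idea we keep.

Bounding a cut by counting paths through each edge is the canonical path method of Jerrum and Sinclair [9]. Rotating the order of the coordinates to balance the count is a device from hypercube routing, used by Johnsson and Ho [10]. Applying these two ideas to the present problem, we obtain:

- A proof of the upper bound of [8] by one double count, valid for every $V$.
- The bound $Vn^k/(2km)$ for odd sample spacing, by the same count.
- As a complement, a lower bound showing that no sample and no algorithm can improve this last constant.

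Section II gives the definitions and the whole proof of the threshold theorem. Section III, which that proof does not use, determines the optimal constant. Section IV compares the argument with earlier ones, and Section V concludes.

## II. BOUNDING THE ERROR IN LABELED DATA

The inputs in [8] have $k$ coordinates, each taken from an arithmetic progression of $n$ terms. Only adjacency matters, so we take $A=\{0,\dots,n-1\}^k$. An *edge* is an unordered pair of inputs that differ by one in a single coordinate and agree in the others. Each input lies on at most $2k$ edges.

A classification problem is a function $f:A\to Y$, where $Y$ has $c\ge2$ labels. An algorithm receives the values of $f$ on a sample $S\subset A$ of size $m$, where $1\le m<n^k$, and extends them to a function $g:A\to Y$. The conditions $c\ge 2$ and $m<n^k$ are implicit in [8], since otherwise there is nothing to predict. We write $d(f,g)$ for the number of inputs on which $f$ and $g$ differ. The next two definitions restate those of [8].

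*Definition 1:* Let $H$ be a set of functions from $A$ to $Y$, and let $g$ agree on $S$ with some member of $H$. The error of $g$ is

$$\varepsilon(g)=\max\left\{\frac{d(f,g)}{n^k-m}\;:\; f\in H,\ f|_S=g|_S\right\}. \tag{1}$$

An algorithm has error $\varepsilon$ if, with positive probability, it outputs a function $g$ with $\varepsilon(g)=\varepsilon$.

For example, let $A=\{0,1,2\}$ and $S=\{0\}$, and write functions as strings. If $H=\{000,001,111\}$, then $\varepsilon(000)=1/2$, because the sample rules out $111$.

*Definition 2:* A function $f$ *cuts* the edge $\{x,x'\}$ if $f(x)\ne f(x')$. Its NIV, denoted $\nu(f)$, is the number of edges that it cuts divided by $n^k$.

For example, the indicator of the center of the $3\times3$ grid has NIV $4/9$. From now on we fix $V>0$ and put

$$H=\{f:\nu(f)\le V\},\qquad V_0=\frac{2km}{n^k}.$$

Thus $H$ consists of the functions that cut at most $Vn^k$ edges.

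The following theorem is the first part of the threshold theorem. It holds for every output $g$, so it covers randomized algorithms. The constant extensions in the proof come from [8].

*Theorem 1:* If $V\ge V_0$, then for every sample $S$ of size $m$ and every $g:A\to Y$,

$$\varepsilon(g)\ge 1-\frac1c\ge\frac12. \tag{2}$$

*Proof:* For $y\in Y$, let $f_y$ equal $g$ on $S$ and $y$ elsewhere. Every edge cut by $f_y$ meets $S$, so there are at most $2km\le Vn^k$ such edges and $f_y\in H$. At each input outside $S$, exactly $c-1$ of the $c$ functions $f_y$ differ from $g$. Hence $d(f_y,g)\ge(1-1/c)(n^k-m)$ for some $y$. □

The following theorem is the second part. It does not need the assumption $V<V_0$.

*Theorem 2:* If $n$ is a multiple of $\sqrt[k]{m}$, there are a sample of size $m$ and a deterministic algorithm, both independent of $V$, whose output always satisfies

$$\varepsilon(g)\le\frac{Vn^k}{km}. \tag{3}$$

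*Proof:* Write $n=q\sqrt[k]{m}$. Since $n^k=mq^k$ and $m<n^k$, the integer $q$ divides $n$ and is at least $2$. Let $r(x)$ be the input obtained by rounding each coordinate of $x$ down to a multiple of $q$. The sample is $S=r(A)$, which has $m$ elements. Given the sample labels of any $f\in H$, the algorithm outputs $g(x)=f(r(x))$.

Join each $x$ to $r(x)$ by $k$ walks, one for each cyclic order $(i,\dots,k,1,\dots,i-1)$. The walk takes the coordinates in that order and lowers each one by unit steps to its rounded value. Walks that coincide are counted separately.

Fix an edge and an order, and suppose that the coordinate varying along the edge comes $j$-th in that order. If the walk from $x$ uses the edge, then the edge determines $r(x)$, which is the rounding of either endpoint. It also determines the $k-j$ later coordinates of $x$, which have not yet moved. Given $r(x)$, each of the $j-1$ earlier coordinates has $q$ possible values. The $j$-th has at most $q-1$, since it differs from its rounded value. As the order varies, $j$ takes each value $1,\dots,k$ once. So the number of walks through the edge is at most

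$$\sum_{j=1}^{k}(q-1)\,q^{j-1}=q^k-1. \tag{4}$$

If $f(x)\ne g(x)=f(r(x))$, then each of the $k$ walks from $x$ contains an edge cut by $f$. There are at most $Vn^k$ such edges, so

$$k\,d(f,g)\le (q^k-1)\,Vn^k. \tag{5}$$

Dividing by $k(n^k-m)=km(q^k-1)$ gives (3). □

As an example, take $n=k=2$ and $S=\{(0,0)\}$. Both walks from $(1,0)$ consist of its edge to the origin, and the same holds for $(0,1)$. The two walks from $(1,1)$ go around the square in opposite directions. Each edge at the origin therefore lies on three walks, which is the bound (4).

Theorems 1 and 2 together are the full threshold theorem of [8].

## III. NIV AND THE OPTIMAL ERROR

The bound (3) equals $2V/V_0$, so it gives no information when $V\ge V_0/2$. The following theorem improves it by rounding to midpoints.

*Theorem 3:* Let $q=n/\sqrt[k]{m}$ be an integer. There are a sample of size $m$ and a deterministic algorithm whose output always satisfies

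$$\varepsilon(g)\le\frac{\lfloor q/2\rfloor}{q-1}\cdot\frac{Vn^k}{km}. \tag{6}$$

In particular, $\varepsilon(g)\le V/V_0$ when $q$ is odd.

*Proof:* Put $h=\lfloor q/2\rfloor$. Repeat the proof of Theorem 2 with $r(x)_i=q\lfloor x_i/q\rfloor+h$, moving each coordinate up or down directly to its rounded value. The map $r$ is constant along each walk, so an edge of the walk still determines $r(x)$. The edge also shows whether the moving coordinate started below or above its rounded value. There are $h$ possible values below and $q-1-h\le h$ above. Hence the factor $q-1$ in the sum (4) can be replaced by $h$, which gives (6). □

The following theorem gives a matching lower bound. Its proof applies the argument of Theorem 1 inside a slab, after balancing the sample labels there. Related adversaries for trees appear in [6].

*Theorem 4:* Let $\beta=1-1/c$ and $0<\alpha\le\beta$, and suppose that

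$$V\ge\alpha V_0+\frac{2k+4}{n}. \tag{7}$$

Then every sample $S$ of size $m$ has a labeling, realized by a member of $H$, all of whose extensions $g$ satisfy $\varepsilon(g)\ge\alpha$.

*Proof:* Let $w=\lceil\alpha n/\beta\rceil\le n$. The $n$ slabs $\{x:(x_1-i)\bmod n<w\}$, for $0\le i<n$, cover each input $w$ times. So one of them, $T$, contains $s\le wm/n$ sample points. The set $U=T\setminus S$ then satisfies

$$|U|\ge \frac wn\,(n^k-m). \tag{8}$$

Let $a$ be the number of edges between $S\cap T$ and $U$, and let $b$ be the number of edges inside $S\cap T$. Counting endpoints gives $a+2b\le2ks$.

Give each point of $S\cap T$ a weight equal to its number of neighbors in $U$. Label these points one at a time, always using a label of least total weight so far. No weight exceeds $2k$, so the totals of two labels never differ by more than $2k$. Each label thus ends with total weight at least $a/c-2k$. Give all inputs outside $T$ one fixed label. For $y\in Y$, let $f_y$ complete this labeling with the value $y$ on $U$. All the functions $f_y$ agree on $S$.

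At most $2n^{k-1}$ edges leave $T$. Since $2\beta\ge1$, the number of edges inside $T$ cut by $f_y$ is at most

$$b+\beta a+2k\le\beta(a+2b)+2k\le2k\beta s+2k.$$

We have $\beta s\le(\alpha+1/n)m\le\alpha m+n^{k-1}$. Also $k\le n^{k-1}$, because $n\ge2$. Hence $f_y$ cuts at most $2km\alpha+(2k+4)n^{k-1}$ edges, and $f_y\in H$ by (7).

Finally, for any extension $g$ of the sample labels, averaging over $y$ gives some $f_y$ with $d(f_y,g)\ge\beta|U|$. By (8), this is at least $\alpha(n^k-m)$. □

To compare the two bounds, let $\varepsilon^*$ be the least worst-case error over all samples of size $m$ and all algorithms. For odd $q$ and $0<V\le\beta V_0$, Theorems 3 and 4 give

$$\frac{V}{V_0}-\frac{2k+4}{nV_0}\le\varepsilon^*\le\frac{V}{V_0}. \tag{9}$$

Now fix $k$, $q$, $c$ and $V$, and let $n$ grow through the multiples of $q$. Then $V_0=2k/q^k$ is constant, so $\varepsilon^*\to V/V_0$.

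## IV. DISCUSSION

The closest earlier argument is the proof of [8, Theorem 3]. Its algorithm, like ours, copies one sampled label over each block, a rule that also appears in [4]. Its analysis asserts without proof that a block containing a mistake contains at least $k$ cut edges. It then bounds the number of such blocks and charges for all their unsampled inputs.

The assertion says that a $k$-dimensional grid is $k$-edge-connected. This is a classical and elementary fact. It follows, for instance, from Sabidussi's theorem that the vertex connectivity of a Cartesian product of connected graphs is at least the sum of the vertex connectivities of the factors [11]. However, it is the only source of the factor $k$ in that analysis, so a complete version must prove or cite it. In our proof, $k$ is just the number of cyclic orders, and one count replaces both the connectivity lemma and the count of blocks. The original proof is itself short, so the gain lies in removing an ingredient more than in reducing length.

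The proof in [8] also asks that no sample point be adjacent to another block. This is impossible when $q=2$ and $n\ge6$. Theorem 2 needs no such condition.

A second route goes through the quantity

$$\Psi(S)=\min_{\emptyset\ne T\subseteq A\setminus S}\frac{|\partial T|}{|T|},$$

where $\partial T$ is the set of edges leaving $T$. For two labels, minimum-cut prediction makes at most $2n^k\nu(f)/\Psi(S)$ mistakes [4], [5, Theorem 1]. To use this bound one must still estimate $\Psi(S)$, which amounts to routing a flow from the inputs to the sample [7, Section 4]. Our walks form such a flow, but they bound the error directly and for any number of labels.

Taking $T=A\setminus S$ shows that $\Psi(S)\le2km/(n^k-m)$ for every sample of size $m$. Hence the bound of [4] cannot improve on (3). For odd $q$, Theorem 3 applied to the indicator of each $T\subseteq A\setminus S$ gives $|T|/(n^k-m)\le|\partial T|/(2km)$. So the midpoint sample maximizes $\Psi$ exactly. Table 1 compares the three approaches.

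**TABLE 1.** Arguments for the upper bound.

| Argument | Labels | Further input required | Error bound |
|---|---|---|---|
| Counting blocks [8] | any number | edge connectivity of grids | $2V/V_0$ |
| Minimum cut [4], [5] | two | a lower bound on $\Psi(S)$ | at best $2V/V_0$ |
| Counting walks (this paper) | any number | none | $2V/V_0$, and $V/V_0$ for odd $q$ |

## V. CONCLUSION

We have given a self-contained proof of the threshold theorem for NIV. Theorem 1 obtains the lower bound from constant extensions, as in [8], and Theorem 2 obtains the upper bound from one double count. For odd sample spacing, Theorem 3 halves the upper bound with the same count, and Theorem 4 shows that the new constant is optimal.

Two questions are left open here:

- What is the optimal constant when the spacing $q$ is even, or is not an integer?
- What is the optimal error for sparse samples, with $m$ of order $n^{k-1}$ or less, where the two sides of (9) no longer approach each other?
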